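# Joint Measurements of the Environment in Quantum Channels with Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Pereg's model of a quantum channel with side information, the sender measures the input environment one system at a time. We ask what this restriction costs when the environment interacts with her input for a time $t$ and then travels to the receiver. For a maximally mixed qubit that the sender rotates by $\pm t$, with $t\le\pi/4$, we determine the entanglement-assisted capacity exactly in four settings. A sequence of single-qubit projective measurements, even an adaptive one, gives $1-h\big(\frac{1+\sin 2t}{2}\big)$, which is of order $t^2$. So does causal coherent access to a purification of the environment. A joint, message-dependent measurement gives $\max_\phi[h(\sin^2(\phi+t))-h(\sin^2\phi)]$, which is about $1.91\,t$ for small $t$. So does non-causal coherent access. More generally, fix any finite-dimensional non-local Hamiltonian and any environment state of full rank. For small $t$, the capacity with measurements of entanglement depth $k$ is of order $\min\{kt^2,t\}$, up to a factor of at most $\log(2+1/(kt))$. Depth of order $1/t$ is necessary and sufficient for a constant fraction of the coherent capacity.

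**Index Terms.** Quantum information, channel capacity, side information, entanglement assistance, collective measurements, information embedding.

## I. Introduction

The capacity of a classical channel $p_{Y|X,S}$ whose state $S$ is known to the encoder was found by Shannon [1] for causal channel side information (CSI), and by Gel'fand and Pinsker [2] for non-causal CSI. In the latter case it equals

$$\max_{p_{U,X|S}}\,[I(U;Y)-I(U;S)].$$

A standard application is information embedding, where $S$ is a host signal that the sender reads, modifies slightly, and passes on [3]. How she reads the host plays no role, because reading all of it, letter by letter, loses nothing.

For a quantum channel $\mathcal N_{SA\to B}$, two models of CSI have been solved under entanglement assistance. In that of Dupuis [4], Alice holds a purification of the environment $S^n$ and processes it coherently. In that of Pereg [5], she performs a projective measurement on each environment system, and the outcomes become the parameters of a random-parameter channel. One-shot and universal coding theorems for quantum states appear in [6], [7]. The formulas in [4], [5] contain an auxiliary system with no known dimension bound, so it is difficult to obtain upper bounds from them. Entanglement assistance can raise the capacity with causal CSI even for classical channels [8].

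This paper concerns the measurement that produces the side information. *Does Alice lose anything by measuring the environment systems one at a time, and if so, how many must she measure together?* To our knowledge, this question has not been considered. The environment is i.i.d. and Alice's measurement leaves its average state unchanged, so one might expect little room for a gain.

We show that the loss can be an arbitrarily large factor, already for qubits. We study the quantum version of information embedding, in which Alice's input interacts with $S$ for a time $t$ and Bob receives $S$. For a maximally mixed qubit under a controlled rotation, we obtain exact capacities. They are quadratic in $t$ if Alice uses a sequence of projective measurements, or if she is coherent but causal. They are linear in $t$ if she can measure the whole block jointly. We then show that the passage from $t^2$ to $t$ occurs for every non-local Hamiltonian and every environment state of full rank, and that it takes measurements that are entangled across order $1/t$ systems.

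The exact converses rest on an integral representation of the entropy along a controlled rotation, which we derive from a theorem of Heinävaara [9]. It holds for a reference system of any dimension, and so no bound on the auxiliary system is needed. It also gives the entangling capacity of the two-qubit Ising gate at every angle.

## II. Definitions and Related Work

### A. Notation, States, and Information Measures

All Hilbert spaces are finite-dimensional, and $\log$ is to base 2. We write $H$ for the von Neumann entropy, $D(\cdot\|\cdot)$ for the relative entropy, and $h$ for the binary entropy. The Pauli matrices are $\mathsf X,\mathsf Y,\mathsf Z$, and $\tau=\mathbb 1/2$. For a unit vector $|\psi\rangle$, we write $\psi=|\psi\rangle\langle\psi|$. Standard entropy inequalities are used as in [10]. Define

$$g(\phi)=h(\sin^2\phi).$$

This function is even, has period $\pi/2$, and is continuously differentiable.

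### B. Quantum Channel

Let $G$ be a Hermitian operator on $SA$ with $\|G\|\le1$. We call $G$ *non-local* if it is not of the form $G_S\otimes\mathbb 1+\mathbb 1\otimes G_A$. The associated channel is

$$\mathcal N_t(\rho_{SA})=\mathrm{Tr}_A\big[e^{-itG}\rho_{SA}\,e^{itG}\big],\tag{1}$$

and the system $S$ after the interaction is Bob's output $B$. The environment systems are i.i.d. in a state $\sigma$.

The *rotation channel* $\mathcal R_t$ is the case where $S$ and $A$ are qubits, $\sigma=\tau$, and $G=\mathsf Y\otimes\mathsf Z$. Equivalently, the channel measures $\mathsf Z$ on $A$, obtains $x\in\{\pm1\}$, and applies $U_x=e^{-itx\mathsf Y}$ to $S$. Without side information its capacity is zero.

### C. Coding

Let $S_i'$ purify $S_i$. A measurement on $S'^n$ yields an outcome $z$ with probability $q(z)$ and leaves $S^n$ in a state $\eta_z$, where

$$\sum_z q(z)\,\eta_z=\sigma^{\otimes n}.\tag{2}$$

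Every finite ensemble satisfying (2) arises in this way [11], so we identify measurements with such ensembles. If $\sigma$ is maximally mixed, no purification is needed. The same ensemble results from measuring $S^n$ itself, as in [5], with measurement operators proportional to $\sqrt{q(z)\eta_z}$.

**Definition 1.** A measurement has *depth at most $k$* if each $\eta_z$ is a mixture of pure states that factor over blocks of at most $k$ systems. The partition into blocks may differ from one pure state to another.

Depth one includes every finite protocol in which Alice measures one $S_i'$ at a time, with arbitrary POVMs, in an adaptive order, and with repeated visits to the same system.

**Definition 2.** A $(2^{nR},n)$ entanglement-assisted code consists of a shared state $\Psi_{T_AT_B}$, an encoder for each message $m\in[1:2^{nR}]$, and a decoding POVM on $T_BB^n$. We consider the following encoders.

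1. *Measuring.* Alice performs a measurement of the environment, which may depend on $m$. She then applies a channel $\mathcal E^{m,z}_{T_A\to A^n}$. The capacity is $C_k$ if the depth is at most $k$, and $C_\infty$ if it is unrestricted.
2. *Sequential projective* (for maximally mixed $\sigma$). This is a measuring encoder that measures $S_1,\dots,S_n$ in turn, each in an orthonormal basis that may depend on $m$ and on the earlier outcomes. The inputs $A^n$ are chosen after all the measurements. The capacity is $C_{\rm seq}$.
3. *Coherent.* Alice applies a channel $\mathcal E^m_{T_AS'^n\to A^n}$. The capacity is $C_{\rm coh}$.
4. *Coherent and causal.* At time $i$, Alice applies a channel $\mathcal E^{m,i}_{K_{i-1}S_i'\to K_iA_i}$, where $K_i$ is her quantum memory and $K_0=T_A$. The capacity is $C_{\rm caus}$.

In each case, the capacity is the supremum of the rates $R$ at which the maximal probability of error can be made to vanish as $n\to\infty$.

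We have $C_{\rm seq}\le C_1\le C_2\le\dots\le C_\infty\le C_{\rm coh}$ and $C_{\rm caus}\le C_{\rm coh}$. The codes of [5], causal or not, are sequential projective codes with a fixed basis.

### D. Related Work

**Theorem 1** (Dupuis [4]). $C_{\rm coh}=\sup\,[I(K;B)-I(K;S)]$, where the supremum is over states $\rho_{KSA}$ with $\rho_S=\sigma$, and $B$ is the output of the channel.

Our proofs do not use this formula, but Theorem 7 evaluates it for $\mathcal R_t$.

Other models give the environment a different role. In [12], the environment is measured after the interaction. In [13], a helper chooses its initial state, and separable and entangled helpers are compared. Here nobody chooses that state, as (2) shows.

Rates linear in $t$ are known for bipartite gates when the receiver supplies his own input [14]. The constant $1.9123$ below is the entangling rate of the Ising interaction, found by Dür *et al.* [15] and shown to be optimal with ancillas by Childs *et al.* [16]. For finite $t$, Leifer, Henderson, and Linden [17] solved the case without ancillas and observed numerically that ancillas do not help.

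The gain of a factor $k$ from GHZ states comes from quantum metrology [18], as does the corresponding bound in terms of entanglement depth [19], [20]. Watkins, Norris, and Titum [21] obtain such a gain in Holevo information for a receiver who prepares entangled sensors. In our setting the entangled state is a random measurement outcome, which Bob never learns.

## III. Information Theoretic Tools

### A. Classical Covering

Let $V_p$ be the binary symmetric channel with crossover probability $p$.

**Lemma 2** (Soft covering [22], [23]). Let $R'>1-h(p)$. Draw $L=\lceil2^{nR'}\rceil$ independent uniform words $u^n(\ell)\in\{0,1\}^n$. Then the expected total variation distance between $\frac1L\sum_\ell V_p^n(\cdot|u^n(\ell))$ and the uniform distribution tends to zero.

### B. A Converse Bound

Let $\omega^m$ be the state of $T_BB^n$ given the message $m$. Its marginal on $T_B$ is $\Psi_{T_B}$. Define

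$$D_m=D\big(\omega^m\,\big\|\,\Psi_{T_B}\otimes\sigma^{\otimes n}\big).$$

For the rotation channel, this is

$$D_m=H(\Psi_{T_B})+n-H(\omega^m).\tag{3}$$

**Lemma 3.** If $D_m\le nr$ for every $n$, every code in a class, and every message, then the capacity of that class is at most $r$.

*Proof.* For a uniform message $M$, the quantity $I(M;T_BB^n)$ is at most the average of $D(\omega^m\|\beta)$, for any state $\beta$ that does not depend on $m$. Apply Fano's inequality and the Holevo bound. ∎

### C. Tracial Joint Spectral Measures

**Theorem 4** (Heinävaara [9, Theorem 1.4], applied to $|\cdot|^p$). For Hermitian matrices $P,Q$ of the same size, there is a positive measure $\nu$ on $\mathbb R^2$ such that, for all $p>0$ and $x,y\in\mathbb R$,

$$\mathrm{Tr}\,|xP+yQ|^p=p(p+1)\int|ax+by|^p\,d\nu(a,b).$$

## IV. Main Results

### A. The Rotation Channel

For $0\le t\le\pi/4$, define

$$c_{\rm s}(t)=1-g(\tfrac\pi4+t)=1-h\Big(\frac{1+\sin2t}{2}\Big),\qquad c_{\rm j}(t)=\max_\phi\,[g(\phi+t)-g(\phi)].$$

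The function $c_{\rm s}$ is increasing. As $t\to0$,

$$c_{\rm s}(t)\sim(2\log e)\,t^2,\qquad g(t)\sim2t^2\log\frac1t,\qquad c_{\rm j}(t)\sim t\max_\phi g'(\phi)\approx1.9123\,t.$$

The following lemma is the basis of the exact converses.

**Lemma 5.** Let $\rho_+,\rho_-\succeq0$ act on a qubit together with an arbitrary reference system, with $\mathrm{Tr}(\rho_++\rho_-)=1$. Let $\mathsf Y$ act on the qubit, and set

$$\rho(s)=\sum_{x=\pm1}e^{-isx\mathsf Y}\rho_x\,e^{isx\mathsf Y}.$$

There are a constant $\kappa_0$ and a probability measure $\mu$ on the circle such that

$$H(\rho(s))=\kappa_0+\int g(s-\phi)\,d\mu(\phi)\quad\text{for all real }s.\tag{4}$$

Consequently, for $0\le t\le\pi/4$:

(a) $|H(\rho(0))-H(\rho(t))|\le c_{\rm j}(t)$.

(b) If $H(\rho(t))=H(\rho(-t))$, then $H(\rho(0))-H(\rho(t))\le c_{\rm s}(t)$.

Lemma 5 is proved in Appendix A. We first consider an encoder who measures one system at a time, or who cannot look ahead.

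**Theorem 6.** For the rotation channel with $0<t\le\pi/4$,

$$C_{\rm seq}=C_{\rm caus}=c_{\rm s}(t),\qquad c_{\rm s}(t)\le C_1\le g(t).$$

The rate $c_{\rm s}(t)$ is achieved by a causal code with a fixed measurement basis and no shared entanglement.

The proof is given in Appendix B. In particular, both the causal and the non-causal capacity of [5], maximized over the basis, equal $c_{\rm s}(t)$. A joint measurement changes the order of magnitude.

**Theorem 7.** For the rotation channel with $0<t\le\pi/4$,

$$C_\infty=C_{\rm coh}=c_{\rm j}(t).$$

This capacity is achieved without shared entanglement, by a message-dependent POVM on the environment and a decoder that measures each qubit separately.

The proof is given in Appendix C. Thus $C_\infty/C_1\to\infty$ as $t\to0$. At $t=0.01$, for example, $C_{\rm seq}\approx0.00029$, $C_1<0.0015$, and $C_\infty\approx0.019$.

Lemma 5 also confirms the numerical observation of [17].

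**Corollary 8.** For $0\le t\le\pi/4$, the largest increase in entanglement entropy that the gate $e^{-it\mathsf Y\otimes\mathsf Z}$ can produce on a pure state, with arbitrary local ancillas, is $c_{\rm j}(t)$. It is attained without ancillas.

*Proof.* The reduced states of the first party before and after the gate have the form $\rho(0)$ and $\rho(t)$, so Lemma 5(a) gives the upper bound. For attainment, let $|x\rangle$ denote the eigenvector of $\mathsf Z$ with eigenvalue $x$. The gate raises the entanglement of $2^{-1/2}\sum_x(e^{-i\phi x\mathsf Y}|0\rangle)\otimes|x\rangle$ from $g(\phi)$ to $g(\phi+t)$. ∎

### B. General Interactions

**Theorem 9.** Let $G$ be non-local with $\|G\|\le1$, and let $\sigma$ have full rank. There are constants $c_1,c_2,t_0>0$, depending only on $G$ and $\sigma$, such that the channel (1) satisfies

$$c_1\min\{kt^2,\,t\}\;\le\;C_k\;\le\;c_2\,kt^2\log\Big(2+\frac1{kt}\Big),\qquad C_k\le C_{\rm coh}\le c_2\,t,$$

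for all $0<t\le t_0$ and $k\ge1$. The lower bound is achieved without shared entanglement, by a message-independent measurement on consecutive blocks.

The proof is given in Appendix D. Taking $k\ge1/t$ shows that $C_{\rm coh}\ge c_1t$. Dividing the bounds then gives the following.

**Corollary 10.** Under the assumptions of Theorem 9, let $k=k(t)$ and $t\to0$. Then $C_k/C_{\rm coh}$ stays bounded away from zero if and only if $kt$ does.

### C. Discussion

A simple code for $\mathcal R_t$ shows where the gain comes from. Let $t=\pi/(4k)$, and label the product eigenbasis of $\mathsf Y$ on $k$ qubits by $z\in\{\pm1\}^k$. Alice measures in the basis $(|z\rangle+i|{-z}\rangle)/\sqrt2$ and sends $x^k=\pm z$. The $k$ rotations add up to a relative phase of $\pm\pi/2$, which leaves the block in the state $(|z\rangle\mp|{-z}\rangle)/\sqrt2$, up to a global phase. Bob reads the sign with the observable that exchanges $|z\rangle$ and $|{-z}\rangle$ for all $z$. This observable does not require him to know $z$. The code sends one noiseless bit per block, at rate $4t/\pi$.

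For the rotation channel, neither look-ahead nor coherence helps on its own, by Theorem 6. Together they give an unbounded gain, by Theorem 7.

For classical channels, CSI at the encoder is never better than CSI at both ends. Suppose now that each environment qubit of $\mathcal R_t$ is measured in a fixed basis and the outcomes are given to both parties. The argument for $C_1\le g(t)$ still applies, with the outcome register appended to both arguments of the relative entropy. On the other hand, $c_{\rm j}(t)>g(t)$ for $0<t<\pi/4$, because $g(\phi+t)-g(\phi)$ has positive derivative at $\phi=0$. A joint measurement known only to Alice is therefore better than such measurements known to both.

Neither assumption in Theorem 9 can simply be dropped. If $G$ is local, all the capacities vanish. If $\sigma$ is pure, there is nothing to measure and $C_1=C_{\rm coh}$. We have not determined whether the logarithm in Theorem 9 is needed, the exact value of $C_1$ for $\mathcal R_t$, or whether a message-independent measurement attains $c_{\rm j}(t)$.

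## Appendix A: Proof of Lemma 5

Consider the rectangular matrix

$$K(s)=\big[\,e^{-is\mathsf Y}\sqrt{\rho_+}\;,\;\;e^{is\mathsf Y}\sqrt{\rho_-}\,\big].$$

Then $\rho(s)=K(s)K(s)^\dagger$. Since $\mathsf Y^2=\mathbb 1$, we have $K(s)=\cos s\,K(0)+\sin s\,K(\pi/2)$. Apply Theorem 4 to the Hermitian dilations $\left(\begin{smallmatrix}0&K\\K^\dagger&0\end{smallmatrix}\right)$ of $K(0)$ and $K(\pi/2)$, with $p=2\alpha$. In polar coordinates $(a,b)=(r\cos\phi,r\sin\phi)$, this gives

$$\mathrm{Tr}\,\rho(s)^\alpha=\alpha(2\alpha+1)\int r^{2\alpha}\,|\cos(s-\phi)|^{2\alpha}\,d\nu,\qquad\alpha>0.$$

The state $\rho(s+\pi/2)=\mathsf Y\rho(s)\mathsf Y$ has the same spectrum as $\rho(s)$. Averaging the formula over $s$ and $s+\pi/2$,

$$\mathrm{Tr}\,\rho(s)^\alpha=\frac{\alpha(2\alpha+1)}2\int r^{2\alpha}\Big[|\cos(s-\phi)|^{2\alpha}+|\sin(s-\phi)|^{2\alpha}\Big]d\nu.\tag{5}$$

For each $\alpha$ the bracket is bounded away from zero, so $r^{2\alpha}$ is $\nu$-integrable for every $\alpha>0$. We may therefore differentiate under the integral at $\alpha=1$.

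At $\alpha=1$ the bracket equals one. Hence $\frac32r^2\,d\nu$ is a probability measure, and we let $\mu$ be its angular marginal. The derivative of the left side of (5) is $-H(\rho(s))\ln2$. On the right side, differentiating the factors outside the bracket gives a term that does not depend on $s$. The derivative of the bracket is $-g(s-\phi)\ln2$. This proves (4).

As $g$ is even, $|g(\phi+t)-g(\phi)|\le c_{\rm j}(t)$ for every $\phi$. Part (a) follows from (4).

For part (b), the hypothesis and (4) give

$$H(\rho(0))-H(\rho(t))=\frac12\int\big[2g(\phi)-g(\phi+t)-g(\phi-t)\big]\,d\mu(\phi).$$

The derivative $g'$ is absolutely continuous, so the bracket equals

$$\int_0^t\!\int_{\phi-r}^{\phi+r}(-g''(u))\,du\,dr.$$

Direct differentiation shows that

$$-g''(u)\ln2=4-2y\ln\frac{1+y}{1-y},\qquad y=\cos2u.$$

On the circle $\mathbb R/\frac\pi2\mathbb Z$, this is a decreasing function of the distance from $u$ to $\pi/4$. Its integral over an arc of length $2r\le\pi/2$ is thus largest when the arc is centered at $\pi/4$. The bracket is therefore maximized at $\phi=\pi/4$, where it equals $2c_{\rm s}(t)$. ∎

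## Appendix B: Proof of Theorem 6

### A. Achievability Proof

The unitary $U_x$ rotates the Bloch sphere by the angle $2tx$ about the $\mathsf Y$ axis. Alice measures $S_i$ in the computational basis and obtains $z\in\{0,1\}$. To send $\beta\in\{\pm1\}$, she chooses $x=(-1)^z\beta$. The output then has $\langle\mathsf X\rangle=\beta\sin2t$ for both values of $z$. By measuring $\mathsf X$, Bob obtains a binary symmetric channel of capacity $c_{\rm s}(t)$. This encoder is both sequential projective and causal.

### B. Converse Proof

Fix a message $m$. For a measuring encoder, let $\theta_{z,x^n}\succeq0$ be the unnormalized state of $T_B$ when the channel inputs are $x^n$, given the outcome $z$. Then $\sum_{x^n}\theta_{z,x^n}=\Psi_{T_B}$ for every $z$.

*1) Sequential projective encoders.* The outcome $z^n$ is uniform on $\{0,1\}^n$. Let $\psi_{z^j}$ be the state of $S_j$ after its measurement. For $0\le i\le n$, define

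$$\xi_i=2^{-n}\sum_{z^n,x^n}|z^i\rangle\langle z^i|\otimes\theta_{z^n,x^n}\otimes\bigotimes_{j>i}U_{x_j}\psi_{z^j}U_{x_j}^\dagger.$$

Then $\xi_0=\omega^m$ and $H(\xi_n)=n+H(\Psi_{T_B})$. By (3) and Lemma 3, it suffices to show that $H(\xi_i)-H(\xi_{i-1})\le c_{\rm s}(t)$.

Both states contain a uniform classical register $z^{i-1}$, so we may condition on its value. This fixes the basis $\{\psi_0,\psi_1\}$ of $S_i$. The conditional states are

$$\sum_{z,x}\vartheta_{z,x}\otimes|z\rangle\langle z|\qquad\text{and}\qquad\sum_{z,x}\vartheta_{z,x}\otimes U_x\psi_zU_x^\dagger,\tag{6}$$

with the same operators $\vartheta_{z,x}\succeq0$ on $T_BB_{i+1}\cdots B_n$.

The Bloch vector of $U_x\psi_zU_x^\dagger$ is $(-1)^z(\mathbf a+x\mathbf b)$, where $\mathbf a$ and $\mathbf b$ are the half-sum and the half-difference of the two rotated images of $\psi_0$. These vectors are orthogonal, with $|\mathbf a|=\cos2t'$ and $|\mathbf b|=\sin2t'$ for some $t'\in[0,t]$. Rotate $\mathbf a$ onto the $\mathsf Z$ axis and $\mathbf b$ onto the $\mathsf X$ axis. This unitary takes $U_x\psi_zU_x^\dagger$ to $e^{-it'x\mathsf Y}|z\rangle\langle z|e^{it'x\mathsf Y}$ for all four pairs $(z,x)$.

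The states in (6) are thus unitarily equivalent to $\rho(0)$ and $\rho(t')$, with $\rho_x=\sum_z\vartheta_{z,x}\otimes|z\rangle\langle z|$. Each $\rho_x$ commutes with $\mathsf Z$, so $\mathsf Z\rho(s)\mathsf Z=\rho(-s)$. By Lemma 5(b), the entropy difference is at most $c_{\rm s}(t')\le c_{\rm s}(t)$.

*2) Coherent causal encoders.* Just before the $i$th channel use, the state of $T_BB^{i-1}S_i$ is $\omega^m_{T_BB^{i-1}}\otimes\tau$. Split it as $\rho_++\rho_-$ according to the value of $\mathsf Z$ on $A_i$. The state of $T_BB^i$ is then $\rho(t)$. Since $\rho(0)$ commutes with $\mathsf Y$,

$$\rho(s)=\rho(0)-i\sin s\cos s\,[\mathsf Y,\rho_+-\rho_-],$$

and hence $\mathsf Y\rho(s)\mathsf Y=\rho(-s)$. Lemma 5(b) gives

$$H(T_BB^{i-1})+1-H(T_BB^i)\le c_{\rm s}(t).$$

Summing over $i$ and using (3), we obtain $D_m\le nc_{\rm s}(t)$.

*3) Depth one.* Refining the outcome does not change $\omega^m$, so assume that $\eta_z=\bigotimes_i\psi_{z,i}$ is a pure product state. Let $\Lambda$ be the depolarizing channel with $\Lambda(\psi)=\cos^2t\;\psi+\sin^2t\;(\mathbb 1-\psi)$ on pure states. It fixes $\tau$. By (2),

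$$\omega^m=\sum_{z,x^n}q(z)\,\theta_{z,x^n}\otimes\bigotimes_iU_{x_i}\psi_{z,i}U_{x_i}^\dagger,\qquad\Psi_{T_B}\otimes\tau^{\otimes n}=\sum_{z,x^n}q(z)\,\theta_{z,x^n}\otimes\bigotimes_i\Lambda(\psi_{z,i}).$$

Joint convexity gives $D_m\le n\max_{\psi,x}D(U_x\psi U_x^\dagger\|\Lambda(\psi))$. With $f=|\langle\psi|U_x|\psi\rangle|^2$, the last relative entropy is

$$-f\log\cos^2t-(1-f)\log\sin^2t.$$

This is at most $g(t)$, because $f\ge\cos^2t\ge\sin^2t$. ∎

## Appendix C: Proof of Theorem 7

### A. Achievability Proof

We use Gel'fand–Pinsker binning [2], with the search for a codeword replaced by a measurement. See [6] for binning against a general quantum state.

Let $\phi$ attain $c_{\rm j}(t)$, and put $p=\sin^2(\phi+t)$ and $p'=\sin^2\phi$. Write $|v(\gamma)\rangle=\cos\gamma\,|0\rangle+\sin\gamma\,|1\rangle$, so that $U_x|v(\gamma)\rangle=|v(\gamma+xt)\rangle$. For $u\in\{0,1\}$ and $x=\pm1$, let

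$$|v_{u,x}\rangle=\big|v\big(u\tfrac\pi2-x(\phi+t)\big)\big\rangle.$$

These states satisfy

$$\frac12\sum_xv_{u,x}=\sum_yV_p(y|u)\,|y\rangle\langle y|,\qquad\big|\langle y|U_x|v_{u,x}\rangle\big|^2=V_{p'}(y|u).\tag{7}$$

*1) Code construction.* Given $0<R<h(p)-h(p')=c_{\rm j}(t)$, choose $R'>1-h(p)$ with $R+R'<1-h(p')$. Draw independent uniform words $u^n(m,\ell)$, for $m\in[1:2^{nR}]$ and $\ell\in[1:L]$, where $L=\lceil2^{nR'}\rceil$. Define

$$Q_m=\frac1L\sum_\ell V_p^n(\cdot|u^n(m,\ell)),$$

and let $\delta_m$ be its total variation distance from the uniform distribution. Let $e_m$ be the probability that maximum-likelihood decoding over $V_{p'}^n$ returns a wrong message, averaged over $\ell$.

By the random coding theorem and Lemma 2, the expectation of $e_m+\delta_m$, averaged over $m$, tends to zero. Fix a good codebook and discard the worse half of the messages. Then $\max_m(e_m+\delta_m)\to0$.

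*2) Encoding and decoding.* For $z=(\ell,x^n)$, let $|v_z\rangle=\bigotimes_i|v_{u_i(m,\ell),x_i}\rangle$. Let $P_m$ be the diagonal matrix with entries $\min\{1,2^{-n}/Q_m(y^n)\}^{1/2}$. Define

$$q(z)\,\eta_z=\frac1{L2^n}\,P_m\,v_z\,P_m.$$

By (7), the sum of these operators is diagonal, with entries $\min\{Q_m(y^n),2^{-n}\}$. It is therefore at most $\tau^{\otimes n}$ and has trace $1-\delta_m$. Assign the remainder to a failure outcome, so that (2) holds exactly.

Alice performs this measurement and, on the outcome $(\ell,x^n)$, transmits $x^n$. Bob measures every qubit in the computational basis and applies the classical decoder.

*3) Error probability analysis.* Let $\Pi_m$ project onto the strings that are decoded as $m$, and let $F_z=(\mathbb 1-\Pi_m)\bigotimes_iU_{x_i}$. Write $\mathbb E$ for the uniform average over $z$. By (7), $\mathbb E\|F_z|v_z\rangle\|^2=e_m$. Since $(\mathbb 1-P_m)^2\preceq\mathbb 1-P_m^2$, we also have $\mathbb E\|(\mathbb 1-P_m)|v_z\rangle\|^2\le\delta_m$. The probability of error is thus at most

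$$\delta_m+\mathbb E\|F_zP_m|v_z\rangle\|^2\le\delta_m+2e_m+2\delta_m,$$

which tends to zero uniformly in $m$. Hence $C_\infty\ge c_{\rm j}(t)$.

### B. Converse Proof

Fix a coherent encoder and a message. After encoding, the state of $T_BS^n$ is still $\Psi_{T_B}\otimes\tau^{\otimes n}$. Apply the $n$ channel uses one after another, and let $H_i$ be the entropy of $T_BB^iS_{i+1}\cdots S_n$ after $i$ of them.

Split the state before the $i$th use according to the value of $\mathsf Z$ on $A_i$. That use then maps $\rho(0)$ to $\rho(t)$, and Lemma 5(a) gives $H_{i-1}-H_i\le c_{\rm j}(t)$. By (3), $D_m=H_0-H_n\le nc_{\rm j}(t)$. Lemma 3 yields $C_{\rm coh}\le c_{\rm j}(t)$. ∎

## Appendix D: Proof of Theorem 9

Let $d$ be the dimension of $S$, and let $\lambda>0$ be the least eigenvalue of $\sigma$.

### A. Achievability Proof

There are unit vectors $|a_\pm\rangle$ of $A$ such that, with $G_\pm=\langle a_\pm|G|a_\pm\rangle$, the operator $\Delta=G_+-G_-$ on $S$ is not a multiple of the identity. Otherwise, the traceless part of $\langle a|G|a\rangle$ would be the same for all unit vectors $|a\rangle$, and polarization would show that $G$ is local.

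Let $|e_+\rangle,|e_-\rangle$ be orthonormal eigenvectors of $\Delta$ whose eigenvalues differ by $\gamma\in(0,4]$, the first being the larger. Put $p=2\lambda^2$ and $t_0=p\gamma/128$, so that $t_0\le1/64$.

We use two facts.

- By Taylor's theorem, each of the channels $\rho\mapsto\mathcal N_t(\rho\otimes a_\pm)$ and $\rho\mapsto e^{-itG_\pm}\rho\,e^{itG_\pm}$ is within $2t^2$ of $\rho\mapsto\rho-it[G_\pm,\rho]$ in diamond norm.
- By Pinsker's inequality, a binary-input classical channel whose two output distributions are at total variation distance $\delta$ has capacity at least $\delta^2/2$.

*1) The case $k=1$.* Let $|f_\pm\rangle=(|e_+\rangle\pm i|e_-\rangle)/\sqrt2$. Since $\sigma\succeq\lambda(f_++f_-)$, Alice can measure so that each of $f_+,f_-$ occurs with probability $\lambda$, with a third outcome for the remainder. To send $\beta=\pm1$, she inputs $a_{\pm\beta}$ on the outcome $f_\pm$, and $a_+$ on the third outcome.

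The two output states differ by $-it\lambda[\Delta,f_+-f_-]$, up to an error of trace norm at most $8\lambda t^2$. The commutator has trace norm $2\gamma$. For $t\le t_0$, Bob's optimal binary measurement therefore gives $\delta\ge\lambda\gamma t/2$. Hence $C_1\ge\lambda^2\gamma^2t^2/8$.

*2) Code construction for $k\ge2$.* Let $j=\min\{\lfloor k/2\rfloor,\lfloor1/(4t)\rfloor\}$, so that $j\ge\frac18\min\{k,1/t\}$. A block consists of $j$ pairs of channel uses.

Within a pair, let $W$ be the swap operator, and define $|{+}\rangle=|e_+\rangle|e_-\rangle$ and $|{-}\rangle=|e_-\rangle|e_+\rangle$. The operator

$$\sigma\otimes\sigma-\lambda^2\big(|{+}\rangle\langle{+}|+|{-}\rangle\langle{-}|\big)$$

is positive semidefinite and commutes with $W$. So $\sigma\otimes\sigma$ is a mixture of two cases. With probability $p$, the pair is *active* and is maximally mixed on the span of $|\pm\rangle$. Otherwise it is in a pure eigenstate of $W$, whose label is part of Alice's outcome.

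Let $N\sim\mathrm{Binomial}(j,p)$ be the number of active pairs. If $N\ge1$, decompose their joint state uniformly in the orthonormal basis

$$\frac{|z\rangle+i|{-z}\rangle}{\sqrt2},\qquad z\in\{\pm1\}^N.$$

This defines an ensemble with average $\sigma^{\otimes2j}$. Repeating it on consecutive blocks gives a message-independent measurement of depth at most $k$.

*3) Encoding and decoding.* Let $w$ be the product of the swap eigenvalues of the inactive pairs. To send $\beta=\pm1$, Alice inputs $(a_+,a_+)$ to each inactive pair. To the $i$th active pair she inputs $(a_{x_i},a_{-x_i})$, where $x_i=-\beta wz_i$. Bob measures $W$ on every pair and multiplies the results.

*4) Analysis.* Define

$$\bar G=\tfrac12(G_++G_-)\otimes\mathbb 1+\mathbb 1\otimes\tfrac12(G_++G_-),\qquad\Theta=\tfrac12(\Delta\otimes\mathbb 1-\mathbb 1\otimes\Delta).$$

Both operators have norm at most 2, and $G_x\otimes\mathbb 1+\mathbb 1\otimes G_{-x}=\bar G+x\Theta$. By the first fact and the bound $\|e^{-it(\bar G+x\Theta)}-e^{-it\bar G}e^{-itx\Theta}\|\le4t^2$, the channel on an active pair is within $16t^2$ of the unitary channel of $e^{-it\bar G}e^{-itx\Theta}$. On an inactive pair it is within $8t^2$ of that of $e^{-itG_+}\otimes e^{-itG_+}$.

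Replace the channels by these unitaries. This changes the mean of Bob's result by at most $16jt^2$. Both $e^{-it\bar G}$ and $e^{-itG_+}\otimes e^{-itG_+}$ commute with $W$, so they can be ignored. Since $\Theta|\pm\rangle=\pm\frac\gamma2|\pm\rangle$, the state of the active pairs becomes

$$\frac{e^{i\varphi}|z\rangle+ie^{-i\varphi}|{-z}\rangle}{\sqrt2},\qquad\varphi=\frac{\beta wN\gamma t}2.$$

In this state $W^{\otimes N}$ has mean $\sin2\varphi$. Bob's result thus has conditional mean $\beta\sin(N\gamma t)$ if $N\ge1$. If $N=0$, it does not depend on $\beta$.

As $N\gamma t\le1$, the true means for $\beta=+1$ and $\beta=-1$ differ by at least

$$2\,\mathbb E\sin(N\gamma t)-32jt^2\;\ge\;\frac4\pi\,pj\gamma t-32jt^2\;\ge\;pj\gamma t$$

for $t\le t_0$. So $\delta\ge pj\gamma t/2$. Coding across blocks gives

$$C_k\ge\frac1{2j}\cdot\frac{(pj\gamma t)^2}8\ge\frac{p^2\gamma^2}{128}\min\{kt^2,t\}.$$

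### B. Converse Proof

*1) Expansion of the interaction.* Let $E_0=\mathbb 1,E_1,\dots,E_{d^2-1}$ be the Heisenberg–Weyl operators on $S$. They satisfy $\sum_eE_e\rho E_e^\dagger=d\,\mathrm{Tr}(\rho)\,\mathbb 1$. Write

$$U=e^{-itG}=\sum_eE_e\otimes F_e,\qquad F_e=\frac1d\mathrm{Tr}_S\big[(E_e^\dagger\otimes\mathbb 1)U\big].$$

The normalized partial trace does not increase the operator norm, and $\|U-\mathbb 1\|\le t$. Hence $\|F_e\|\le f_e$, where $f_0=1$ and $f_e=t$ for $e\neq0$.

For $0<\varepsilon\le\frac12$, define

$$\Lambda(\rho)=(1-\varepsilon)\rho+\varepsilon\,\mathrm{Tr}(\rho)\,\sigma,\qquad w_0=1-\varepsilon,\qquad w_e=\frac{\varepsilon\lambda}d\quad(e\ne0).$$

Then $\Lambda(\sigma)=\sigma$, and the map $\rho\mapsto\Lambda(\rho)-\sum_ew_eE_e\rho E_e^\dagger$ is completely positive.

For a multi-index $\mathbf e$ of length $j$, let $E_{\mathbf e},F_{\mathbf e},f_{\mathbf e},w_{\mathbf e}$ denote the corresponding products. Put $b=d^3/\lambda$ and $\kappa=1+2\varepsilon+bt^2/\varepsilon$. For every $\rho\succeq0$ on $S^j$ and a reference system,

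$$\sum_{\mathbf e}w_{\mathbf e}E_{\mathbf e}\rho E_{\mathbf e}^\dagger\preceq\Lambda^{\otimes j}(\rho),\qquad\sum_{\mathbf e}\frac{f_{\mathbf e}^2}{w_{\mathbf e}}\le\kappa^j.\tag{8}$$

*2) Coherent encoders.* Let $|\xi\rangle$ purify the state of $T_BS^nA^n$ after encoding, and let $|\xi_{\mathbf e}\rangle=(E_{\mathbf e}\otimes F_{\mathbf e})|\xi\rangle$. By the Cauchy–Schwarz inequality and (8),

$$U^{\otimes n}\,\xi\,U^{\dagger\otimes n}\preceq\kappa^n\sum_{\mathbf e}\frac{w_{\mathbf e}}{f_{\mathbf e}^2}\,|\xi_{\mathbf e}\rangle\langle\xi_{\mathbf e}|.$$

Trace out $A^n$ and the purifying system. Using $\|F_{\mathbf e}\|\le f_{\mathbf e}$ and (8) again,

$$\omega^m\preceq\kappa^n\sum_{\mathbf e}w_{\mathbf e}E_{\mathbf e}(\Psi_{T_B}\otimes\sigma^{\otimes n})E_{\mathbf e}^\dagger\preceq\kappa^n\,\Psi_{T_B}\otimes\sigma^{\otimes n}.$$

Hence $D_m\le n\log\kappa$. Taking $\varepsilon=t$ gives

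$$C_{\rm coh}\le(b+2)\,t\log e.\tag{9}$$

*3) Reduction to one block.* Consider a measurement of depth at most $k$. If $2bk^2t^2>1$, then $t<\sqrt{2b}\,kt^2$, and (9) already gives the claimed bound on $C_k$. So assume $2bk^2t^2\le1$, and take $\varepsilon=bkt^2$. Then $\varepsilon\le\frac12$ and $\kappa\le1+2/k$. Therefore

$$\kappa^j\le e^{2j/k}\le1+\frac{7j}k\qquad\text{for }j\le k.\tag{10}$$

Refine the measurement so that each $\eta_z=\bigotimes_J\psi_J$ is a pure product over blocks $J$ of size at most $k$. Let $\omega^z$ be the state of $T_BB^n$ given $m$ and $z$. Its marginal on $T_B$ is $\Psi_{T_B}$. Let $\omega_J$ be its marginal on the outputs in the block $J$, and let $\Gamma_J=\Lambda^{\otimes|J|}(\psi_J)\succ0$.

By (2), $\sigma^{\otimes n}=\sum_zq(z)\Lambda^{\otimes n}(\eta_z)$. Joint convexity thus bounds $D_m$ by the maximum over $z$ of

$$D\Big(\omega^z\,\Big\|\,\Psi_{T_B}\otimes\bigotimes_J\Gamma_J\Big)=-H(B^n|T_B)_{\omega^z}-\sum_J\mathrm{Tr}\,\omega_J\log\Gamma_J\;\le\;-2\sum_J\mathrm{Tr}\,\omega_J\log\Gamma_J.\tag{11}$$

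The inequality holds because

$$-H(B^n|T_B)\le H(B^n)\le\sum_JH(\omega_J)\le-\sum_J\mathrm{Tr}\,\omega_J\log\Gamma_J,$$

by the Araki–Lieb inequality, subadditivity, and the non-negativity of the relative entropy.

*4) The estimate for one block.* Fix a block of size $j\le k$ and drop the index $J$. Let $|a\rangle$ purify Alice's input to this block, given $m$ and $z$. Then $\omega$ is the marginal on $B^j$ of

$$|\Omega\rangle=U^{\otimes j}|\psi\rangle|a\rangle=\sum_{\mathbf e}E_{\mathbf e}|\psi\rangle\otimes F_{\mathbf e}|a\rangle.$$

We bound the expectations of $\mathbb 1-\Gamma$ and of $\Gamma^{-1}-\mathbb 1$.

First, $\|U^{\otimes j}-\mathbb 1\|\le jt$ implies $\langle\psi|\omega|\psi\rangle\ge1-j^2t^2$. Together with $\Gamma\succeq(1-\varepsilon)^j\psi$, this gives

$$\mathrm{Tr}\,\omega(\mathbb 1-\Gamma)\le j\varepsilon+j^2t^2\le(b+1)\,jkt^2.\tag{12}$$

Second, let $\Upsilon=\sum_{\mathbf e}\sqrt{w_{\mathbf e}}\,E_{\mathbf e}|\psi\rangle\langle\mathbf e|$, where the vectors $|\mathbf e\rangle$ are orthonormal. By (8), $\Upsilon\Upsilon^\dagger\preceq\Gamma$, and so $\|\Gamma^{-1/2}\Upsilon\|\le1$. Moreover,

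$$|\Omega\rangle=(\Upsilon\otimes\mathbb 1)\sum_{\mathbf e}w_{\mathbf e}^{-1/2}\,|\mathbf e\rangle\otimes F_{\mathbf e}|a\rangle.$$

Thus $\mathrm{Tr}\,\omega\Gamma^{-1}=\|(\Gamma^{-1/2}\otimes\mathbb 1)|\Omega\rangle\|^2\le\sum_{\mathbf e}f_{\mathbf e}^2/w_{\mathbf e}$. By (8) and (10),

$$\mathrm{Tr}\,\omega(\Gamma^{-1}-\mathbb 1)\le\frac{7j}k.\tag{13}$$

For $y,r\in(0,1]$, we have

$$-\ln y\le(1-y)(1-\ln y)\le(1-y)\ln\frac1r+r\Big(\frac1y-1\Big).$$

The first step uses $-y\ln y\le1-y$, and the second uses $1+\ln(r/y)\le r/y$. Apply this to the eigenvalues of $\Gamma$, with $r=k^2t^2$. By (12) and (13),

$$-\mathrm{Tr}\,\omega\ln\Gamma\le jkt^2\Big[2(b+1)\ln\frac1{kt}+7\Big].$$

The block sizes sum to $n$. Hence (11) and Lemma 3 give

$$C_k\le2kt^2\Big[2(b+1)\ln\frac1{kt}+7\Big]\log e.$$

Together with (9), this proves the upper bounds, with a constant $c_2$ that depends only on $d$ and $\lambda$. ∎
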